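\documentclass[prx,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\eST}{\epsilon_{\mathrm{ST}}}
\newcommand{\eRMS}{\epsilon_{\mathrm{RMS}}}
\newcommand{\NST}{N_{\mathrm{ST}}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Short Proof of the Guarantee for Compressed Sensing Shadow Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tracking many observables of an evolving quantum system requires many
measurement shots. Barreto and Lidar showed that $M$ Pauli signals of length
$N$, each $s$-sparse in a Fourier or cosine basis, can be reconstructed from
classical shadows taken at only $m=\mathcal{O}(s\log^2 s\log N)$ random
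timesteps. Their proof imports two substantial results: stable $\ell_1$ recovery
under the restricted isometry property (RIP), and the RIP of subsampled bounded
unitary matrices. We give a self-contained proof that replaces each by a short
elementary argument. Stable recovery follows from estimating one inner product,
with no decomposition of the error into sparse pieces, and holds up to the sharp
threshold $\delta_{2s}<1/\sqrt2$. The RIP follows from approximating a squared
signal, at every timestep, by a mixture of indicator functions of simple sets,
with no chaining or symmetrization. The only probabilistic tools are a scalar
Chernoff bound and the union bound.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}

Experiments in quantum simulation and device characterization often record many
local expectation values at many times. Every additional time requires fresh
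copies of the state, so it is valuable to know how few times must be measured.

Let $\rho(t)$ be an $n$-qubit state, let $O_1,\dots,O_M$ be Pauli strings of
weight at most $w$, and let $t_1,\dots,t_N$ be timesteps. The task is to
estimate all the numbers $S_{ij}\equiv\Tr(O_i\rho(t_j))$. The \emph{Compressed
Sensing Shadow Tomography} (CSST) protocol of Barreto and Lidar~\cite{BL} takes
classical shadows~\cite{HKP} at $m$ random timesteps and fills in the others by
$\ell_1$ minimization. Their main theorem, the end-to-end guarantee under exact
sparsity, bounds the reconstruction error by a constant times the shadow error
whenever the sampling matrix has RIP constant $\delta_{2s}<4/\sqrt{41}$. This
condition is met with $m=\mathcal{O}(s\log^2s\log N)$, which saves a factor
$\widetilde\Theta(N/s)$ in shots.

The difficulty lies in two implications that Ref.~\cite{BL} quotes from the
literature: the RIP gives stable recovery, and random sampling gives the RIP.
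Our contribution is a simpler proof of each. They rest on two observations.
\begin{enumerate}
\item Let $A$ be the sampling matrix, $\bv h$ the reconstruction error, and
$\bv u$ the restriction of $\bv h$ to its $s$ largest entries. The inner product
of $(I-A^\dagger A)\bv u$ with $\bv h$ is controlled by just $2s$ entries of the
former vector. The RIP is therefore needed on a single set of columns.
\item The square of a number is the integral of its threshold tests:
$|f|^2=\int_0^1\mathbf 1\{|f|>\sqrt\tau\}\,d\tau$ for $|f|\le1$. For a normalized
sparse signal, the test at level $\tau$ can be simulated with a number of random
basis vectors proportional to $1/\tau$. The levels can be treated separately,
and their total cost, $\int d\tau/\tau$ above a cutoff, is a logarithm.
\end{enumerate}
We obtain the full theorem of Ref.~\cite{BL}, together with its sampling rate and
shot count. The proof also allows $1/\sqrt2$ in place of $4/\sqrt{41}$, treats
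sampling without replacement directly, and shows how $m$ depends on the failure
probability.

Section~\ref{sec:background} compares these arguments with earlier ones and sets
up the model. Section~\ref{sec:main} establishes the ingredients and then the
end-to-end guarantee, Theorem~\ref{th:main}. Section~\ref{sec:conc} concludes.
The Appendix contains two routine calculations.

\section{Background}
\label{sec:background}

\subsection{Prior Work}

\subsubsection{Classical Shadows}

The local shadow estimator and its sample complexity are due to Huang, Kueng,
and Preskill~\cite{HKP}. We use the standard Bernstein-type analysis of the
sample mean, as Ref.~\cite{BL} does. The union bound that joins it to compressed
sensing is also that of Ref.~\cite{BL}. We claim no novelty for these steps.

\subsubsection{Stable Recovery}

Proofs of stable recovery begin with the cone inequality used by Cand\`es,
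Romberg, and Tao~\cite{CRT}, and usually go on to split the tail of the error
into sparse vectors. Splitting it into sorted blocks gives the threshold
$\sqrt2-1$~\cite{Candes}. The threshold $4/\sqrt{41}$ of Andersson and
Str\"omberg~\cite{AS} (see also \cite[Theorem 6.12]{FR}) requires in addition a
refined bound on the cross terms and a refined comparison of the $\ell_1$ and
$\ell_2$ norms of the blocks. Cai and Zhang~\cite{CZ} reached the threshold
$1/\sqrt2$, which is optimal~\cite{DG}. They write the tail as a convex
combination of sparse vectors, constructed by induction (see also
Ref.~\cite{XX}), and insert it into a quadratic identity with two tuned
parameters.

Reference~\cite{CZ} is the closest to our Theorem~\ref{th:cs}, which has the same
threshold and the same noise constant. Our one-line rearrangement bound,
Eq.~\eqref{eq:rearrange}, can be viewed as the dual of their convex
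decomposition. On the dual side, neither the decomposition nor the quadratic
identity is needed. We also borrow the pairing of $A\bv h$ with the image of the
large entries of $\bv h$ from Ref.~\cite{Candes}, and the use of $I-A^\dagger A$
from the analysis of thresholding algorithms~\cite[Chapter 6]{FR}.

\subsubsection{Subsampled Unitary Matrices}

After work of Cand\`es and Tao~\cite{CT}, Rudelson and Vershynin~\cite{RV}, and
Bourgain~\cite{Bourgain}, the rate $s\log^2s\log N$ was obtained by Haviv and
Regev~\cite{HR}; see Ref.~\cite{BDJR} for an extension. The argument closest to
ours, and the simplest earlier one we know, is in Section~3 of Ref.~\cite{HR}. It
uses Maurey's empirical method~\cite{Pisier} to select one approximant per dyadic
scale, accurate outside small exceptional subsets of both the grid and the
sample. It then partitions the coordinates by the first scale at which an
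approximant is large, truncates the squared approximants on the parts, and counts
the resulting vectors through chains of approximants.

We keep Maurey's method, and we keep Haviv and Regev's idea that large values
need only coarse approximants. However, we average over the approximants instead
of selecting them, which removes the exceptional sets. We also use overlapping
level sets instead of a partition, which removes the truncation and the chains.
Integrating relative-error bounds for level sets is itself a known device; see,
e.g., Mendelson~\cite{Mendelson}.

Recently Burstein, Iosevich, and Krause~\cite{BIK} proved the better rate
$s\log(2s)\log(2eN/s)$ for unitary matrices whose entries have equal modulus.
Their proof is considerably longer. It runs an entropic descent across amplitude
levels and counts its correction records on a pair of independent samples. We
neither use nor recover that improvement.

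\subsection{Signal model and notation}

Write $[N]=\{1,\dots,N\}$ and $\bv s_i=(S_{i1},\dots,S_{iN})^T$. The error of an
estimate $\widehat{\bv s}_i$ is
\begin{equation}
\mathrm{RMSE}(\bv s_i,\widehat{\bv s}_i)\equiv
N^{-1/2}\|\bv s_i-\widehat{\bv s}_i\|_2 .
\end{equation}
Let $F\in\mathbb C^{N\times N}$ be unitary with entries of modulus at most
$K/\sqrt N$, and put $\bv x_i\equiv F\bv s_i$. Necessarily $K\ge1$. One may take
$K=1$ for the discrete Fourier transform (DFT) and $K=\sqrt2$ for the orthonormal
cosine transform (DCT-II).

A vector is \emph{$s$-sparse} if at most $s$ of its entries are nonzero, where
$1\le s\le N$. For $J\subseteq[N]$, the vector $\bv x_J$ agrees with $\bv x$ on
$J$ and vanishes elsewhere. We set
$\sigma_s(\bv x)\equiv\min_{|J|=s}\|\bv x_{J^c}\|_1$, which is zero for
$s$-sparse $\bv x$. The \emph{RIP constant} $\delta_k(A)$ is the least number
such that
\begin{equation}
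\label{eq:RIP}
\bigl|\|A\bv x\|_2^2-\|\bv x\|_2^2\bigr|\le\delta_k(A)\|\bv x\|_2^2
\quad\text{for all $k$-sparse }\bv x\in\mathbb C^N .
\end{equation}
Equivalently, it is the largest operator norm of a principal submatrix of the
Hermitian matrix $I-A^\dagger A$ of size at most $k$. ``Largest entries'' always
refers to modulus, and logarithms are natural.

We use the following standard form of the Chernoff bound, proved in
Appendix~\ref{app:chernoff}.

\begin{lemma}[Chernoff bound]
\label{lem:chernoff}
Let $W$ be a random variable in $[-1,1]$, and let $\overline W$ be the mean of
$r$ independent copies. For $\theta\in(0,1]$ and $\lambda>0$, with probability at
least $1-2e^{-\lambda}$,
\begin{equation}
|\overline W-\E W|\le\theta\,\E W^2+\frac{\lambda}{\theta r}.
\end{equation}
The same holds if $W$ is a uniformly random entry of a finite list and
$\overline W$ is the mean of $r$ entries drawn without replacement.
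\end{lemma}

\section{Elementary Analysis of Shadow Tomography with Compressed Sensing}
\label{sec:main}

\subsection{Protocol overview}
\label{sec:protocol}

Given a shadow accuracy $\eST$, the protocol of Ref.~\cite{BL} has three steps.
\begin{enumerate}
\item Draw a uniformly random $m$-element set $\Omega\subseteq[N]$. With
$P_\Omega$ the restriction to the coordinates in $\Omega$, put
\begin{equation}
\label{eq:A}
A\equiv\sqrt{N/m}\,P_\Omega F^\dagger .
\end{equation}
\item For each $j\in\Omega$, compute estimates $\widehat S_{ij}$ for all $i$ from
$\NST$ snapshots of $\rho(t_j)$. Put
$\bv y_i\equiv\sqrt{N/m}\,(\widehat S_{ij})_{j\in\Omega}$.
\item With $\eta\equiv\sqrt N\eST$, output
$\widehat{\bv s}_i\equiv F^\dagger\widehat{\bv x}_i$, where $\widehat{\bv x}_i$
is any solution, for $\bv y=\bv y_i$, of the quadratically constrained basis
pursuit problem
\begin{equation}
\label{eq:QCBP}
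\min_{\bv z\in\mathbb C^N}\|\bv z\|_1\quad\text{s.t.}\quad
\|A\bv z-\bv y\|_2\le\eta .
\end{equation}
\end{enumerate}

\subsection{Shadows at one timestep and the baseline}

A direct application of Lemma~\ref{lem:chernoff}, given in
Appendix~\ref{app:shadow}, yields the following.

\begin{theorem}[Local classical shadows; cf.~\cite{HKP}]
\label{th:st}
Let $\eST,p\in(0,1]$ and fix $j$. If $\NST\ge4\cdot3^w\eST^{-2}\log(2M/p)$, then
$\max_i|\widehat S_{ij}-S_{ij}|\le\eST$ with probability at least $1-p$.
\end{theorem}

The baseline measures all $N$ timesteps. Taking $p=\delta/N$, it achieves RMSE at
most $\eRMS\le1$ for every $i$, with probability at least $1-\delta$, using a
total shot count of
\begin{equation}
\label{eq:baseline}
N^{\mathrm{ST}}_{\mathrm{tot}}
=N\left\lceil4\cdot3^w\eRMS^{-2}\log(2NM/\delta)\right\rceil .
\end{equation}

\subsection{Compressed sensing from one inner product}

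\begin{theorem}[Stable recovery; cf.~\cite{CZ}]
\label{th:cs}
Let $A\in\mathbb C^{m\times N}$ satisfy $\delta_{2s}(A)\le\xi<1/\sqrt2$, and let
$\|A\bv x-\bv y\|_2\le\eta$. Then every solution $\widehat{\bv x}$ of
Eq.~\eqref{eq:QCBP} satisfies
\begin{equation}
\label{eq:cs}
\|\widehat{\bv x}-\bv x\|_2\le c_1\frac{\sigma_s(\bv x)}{\sqrt s}+c_2\eta,
\qquad
c_1\equiv\frac{2\sqrt2}{1-\sqrt2\,\xi},\quad c_2\equiv c_1\sqrt{1+\xi}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\bv h=\widehat{\bv x}-\bv x$ and $\sigma=\sigma_s(\bv x)$, and assume
$\bv h\ne0$. Both $\bv x$ and $\widehat{\bv x}$ are feasible, so
$\|A\bv h\|_2\le2\eta$. Let $J_0$ and $J$ index the $s$ largest entries of
$\bv x$ and of $\bv h$, respectively, and write $\bv u=\bv h_J$ and
$\bv v=\bv h_{J^c}$. By minimality and the triangle inequality,
\begin{equation}
0\ge\|\bv x+\bv h\|_1-\|\bv x\|_1
\ge\|\bv h_{J_0^c}\|_1-\|\bv h_{J_0}\|_1-2\sigma
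\ge\|\bv v\|_1-\|\bv u\|_1-2\sigma .
\end{equation}
With $b\equiv\|\bv u\|_2+2\sigma/\sqrt s$, this and the choice of $J$ give
\begin{equation}
\label{eq:tail}
\|\bv v\|_1\le b\sqrt s,\qquad\|\bv v\|_\infty\le b/\sqrt s .
\end{equation}
Hence $\|\bv v\|_2\le b$ and $\|\bv h\|_2\le\sqrt2\,b$, so it remains to bound
$b$.

Let $\bv d=(I-A^\dagger A)\bv u$, and let $T$ index the $s$ largest entries of
$\bv d$ outside $J$ (all of $J^c$ if there are fewer). By Eq.~\eqref{eq:tail},
the weights $\sqrt s\,|v_l|/b$ lie in $[0,1]$ and sum to at most $s$. A sum of
the numbers $|d_l|$, $l\notin J$, with such weights is at most the sum of the $s$
largest of them. Thus
\begin{equation}
\label{eq:rearrange}
|\langle\bv d,\bv v\rangle|\le\frac b{\sqrt s}\|\bv d_T\|_1\le b\|\bv d_T\|_2 .
\end{equation}
Also $|\langle\bv d,\bv u\rangle|\le b\|\bv d_J\|_2$. The RIP on the set
$J\cup T$ gives $\|\bv d_{J\cup T}\|_2\le\xi\|\bv u\|_2$, so
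$|\langle\bv d,\bv h\rangle|\le\sqrt2\,\xi b\|\bv u\|_2$. Therefore
\begin{equation}
\|\bv u\|_2^2=\langle\bv u,\bv h\rangle
=\langle A\bv u,A\bv h\rangle+\langle\bv d,\bv h\rangle
\le\bigl(2\eta\sqrt{1+\xi}+\sqrt2\,\xi b\bigr)\|\bv u\|_2 .
\end{equation}
Dividing by $\|\bv u\|_2=b-2\sigma/\sqrt s>0$ yields
$(1-\sqrt2\,\xi)\,b\le2\sigma/\sqrt s+2\eta\sqrt{1+\xi}$, and Eq.~\eqref{eq:cs}
follows.
\end{proof}

\subsection{How many timesteps are enough?}

\begin{theorem}[RIP from random timesteps; cf.~\cite{HR}]
\label{th:rip}
There is an absolute constant $C$ with the following property. Let $k\ge1$ be an
integer, let $\xi,p\in(0,1)$, and suppose that
\begin{equation}
\label{eq:m}
N\ge m\ge CK^2k\left(\xi^{-4}\log^2\Bigl(\frac{2Kk}{\xi}\Bigr)\log(2N)
+\xi^{-2}\log\frac1p\right).
\end{equation}
Then the matrix in Eq.~\eqref{eq:A} satisfies $\delta_k(A)\le\xi$ with
probability at least $1-p$.
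\end{theorem}

\begin{proof}
Write $\mu$ and $\nu$ for averages over $[N]$ and over $\Omega$, identifying a
set with its indicator function. Put
\begin{equation}
a=\frac1{2K^2k},\qquad\theta=\frac\xi{32},\qquad\gamma=\theta a,\qquad
L=\theta^{-2}\log\frac4\gamma .
\end{equation}
An \emph{atom} is a column of $\sqrt NF^\dagger/K$ multiplied by $\pm1$ or
$\pm\mathrm i$. There are $4N$ atoms, and their entries have modulus at most $1$.

\emph{Step 1: simple sets are sampled accurately.}
Let $\mathcal B_r$ consist of the sets $\{j:|g_j|>c\}$, where $\bv g$ is a mean
of $r$ atoms (repetitions allowed) and $c\ge0$. Each $\bv g$ gives at most $N$
nonempty sets, so $\mathcal B_r$ has at most $N(4N)^r\le(4N^2)^r$ nonempty
members. Apply Lemma~\ref{lem:chernoff} to the indicator of each, with
$\lambda=r\log(8N^2)+\log(2/p)$. Except with probability
$\sum_{r\ge1}2^{-r}p=p$,
\begin{equation}
\label{eq:sets}
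|\nu(B)-\mu(B)|\le\theta\mu(B)+\frac{r\log(8N^2)+\log(2/p)}{\theta m}
\quad\text{for all }r\ge1,\ B\in\mathcal B_r .
\end{equation}
Fix any $\Omega$ with this property. We show that it satisfies
$\delta_k(A)\le\xi$.

\emph{Step 2: a squared signal is nearly a mixture of simple sets.}
Let $\bv x$ be any $k$-sparse unit vector and put
$\bv f=\sqrt{aN}F^\dagger\bv x$. Then, with squares taken entrywise,
\begin{equation}
\mu(|\bv f|^2)=a,\qquad\nu(|\bv f|^2)=a\|A\bv x\|_2^2 .
\end{equation}
We have $\sum_l(|\mathrm{Re}\,x_l|+|\mathrm{Im}\,x_l|)\le\sqrt{2k}$, and $0$ is
the mean of two opposite atoms. Hence $\bv f$ is a convex combination of atoms,
that is, the expectation of a random atom. In particular $|f_j|\le1$.

For $\tau\in[\gamma,1]$, let $\bv g^\tau$ be the mean of
$r(\tau)=\lceil L/\tau\rceil\le2L/\tau$ independent copies of this random atom.
Define
\begin{equation}
B_\tau=\{j:|g^\tau_j|>\sqrt\tau\}\in\mathcal B_{r(\tau)},\qquad
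q_j=\int_\gamma^1\Pr(j\in B_\tau)\,d\tau .
\end{equation}
Fix $j$ and $\tau$. Apply Lemma~\ref{lem:chernoff} to the real and imaginary
parts of $g^\tau_j$, with $\theta\sqrt\tau$ in place of $\theta$ and with
$\lambda=\log(4/\gamma)=\theta^2L$. Except with probability $\gamma$, both parts
are within $2\theta\sqrt\tau$ of their expectations, and so
$|g^\tau_j-f_j|\le3\theta\sqrt\tau$. Consequently
\begin{equation}
\mathbf 1\Bigl\{\tau<\frac{|f_j|^2}{(1+3\theta)^2}\Bigr\}-\gamma
\le\Pr(j\in B_\tau)\le
\mathbf 1\Bigl\{\tau<\frac{|f_j|^2}{(1-3\theta)^2}\Bigr\}+\gamma .
\end{equation}
Since $\theta\le1/32$, both factors $(1\pm3\theta)^{-2}$ are within $8\theta$ of
$1$. Integrating over $\tau\in[\gamma,1]$ gives
\begin{equation}
\label{eq:pointwise}
\bigl|q_j-|f_j|^2\bigr|\le8\theta|f_j|^2+2\gamma
\quad\text{for every }j\in[N].
\end{equation}

\emph{Step 3: average.}
By linearity, $\mu(\bv q)=\int_\gamma^1\E\mu(B_\tau)\,d\tau$, and likewise for
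$\nu$. Equation~\eqref{eq:sets} holds for every realization of $B_\tau$. Taking
its expectation and integrating over $\tau$, we get
\begin{equation}
\label{eq:average}
|\nu(\bv q)-\mu(\bv q)|
\le\theta\mu(\bv q)+\frac{2L\log(1/\gamma)\log(8N^2)+\log(2/p)}{\theta m}
\le3\theta a .
\end{equation}
For the last inequality, Eq.~\eqref{eq:pointwise} gives
$\mu(\bv q)\le(1+10\theta)a\le2a$, and Eq.~\eqref{eq:m} with $C$ large enough
makes the fraction at most $\theta a$.

Finally, let $D=|\nu(|\bv f|^2)-a|$. Pass from $\nu(|\bv f|^2)$ to $\nu(\bv q)$,
then to $\mu(\bv q)$, and then to $\mu(|\bv f|^2)=a$.
Equations~\eqref{eq:pointwise} and \eqref{eq:average} bound the three
differences:
\begin{equation}
D\le\bigl[8\theta(a+D)+2\gamma\bigr]+3\theta a+\bigl[8\theta a+2\gamma\bigr]
=8\theta D+23\theta a .
\end{equation}
As $8\theta\le1/4$, it follows that $D\le32\theta a=\xi a$. This says
$\bigl|\|A\bv x\|_2^2-1\bigr|\le\xi$.
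\end{proof}

The three logarithms in the sampling rate can be read off from
Eq.~\eqref{eq:average}. Naming an atom costs $\log N$. Making a threshold test
reliable costs one factor of $\log k$, through $L$. The integral
$\int_\gamma^1d\tau/\tau$ contributes the other.

\subsection{Exact sparsity: the end-to-end guarantee and the shot count}

We can now state and prove the main theorem of Ref.~\cite{BL}. The original
statement is the case $\xi\le4/\sqrt{41}$, for which $c_2<31$.

\begin{theorem}[End-to-end guarantee]
\label{th:main}
Let $\delta\in(0,1)$, $\eST>0$, and $0\le\xi<1/\sqrt2$, and assume that every
$\bv x_i=F\bv s_i$ is $s$-sparse. Run the protocol of Sec.~\ref{sec:protocol}
with $\NST$ and $m$ such that
\begin{enumerate}
\item[(a)] given $\Omega$, we have
$\max_i\max_{j\in\Omega}|\widehat S_{ij}-S_{ij}|\le\eST$ with probability at
least $1-\delta/2$;
\item[(b)] $\delta_{2s}(A)\le\xi$ with probability at least $1-\delta/2$.
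\end{enumerate}
Then, with probability at least $1-\delta$, all $i\in\{1,\dots,M\}$
simultaneously satisfy $\|\bv y_i-A\bv x_i\|_2\le\eta$ and
\begin{equation}
\mathrm{RMSE}(\bv s_i,\widehat{\bv s}_i)\le c_2\eST,\qquad
c_2=\frac{2\sqrt{2(1+\xi)}}{1-\sqrt2\,\xi}.
\end{equation}
In particular, any target $\eRMS>0$ is met by taking $\eST=\eRMS/c_2$.
\end{theorem}

\begin{proof}
With probability at least $1-\delta$, the events in (a) and (b) both occur. The
vector $\bv y_i-A\bv x_i$ then has $m$ entries of modulus at most
$\sqrt{N/m}\,\eST$, so its norm is at most $\eta$. Theorem~\ref{th:cs} with
$\sigma_s(\bv x_i)=0$ and the unitarity of $F$ give
$\|\widehat{\bv s}_i-\bv s_i\|_2=\|\widehat{\bv x}_i-\bv x_i\|_2
\le c_2\sqrt N\eST$.
\end{proof}

\begin{corollary}[Timesteps and shots]
\label{cor:shots}
Let $\delta,\eRMS\in(0,1)$, and assume that every $\bv x_i$ is $s$-sparse. There
is a constant $C'\ge1$, depending only on $K$, such that the choices
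$\eST=\eRMS/12$ and
\begin{equation}
\label{eq:choices}
m=\min\Bigl\{N,\Bigl\lceil C's\Bigl(\log^2(2s)\log(2N)
+\log\frac2\delta\Bigr)\Bigr\rceil\Bigr\},\qquad
\NST=\Bigl\lceil\frac{576\cdot3^w}{\eRMS^2}\log\frac{4mM}\delta\Bigr\rceil
\end{equation}
give $\mathrm{RMSE}(\bv s_i,\widehat{\bv s}_i)\le\eRMS$ for all $i$ with
probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Take $\xi=1/2$, so that $c_2<12$. Condition (a) follows from Theorem~\ref{th:st}
with $p=\delta/(2m)$ and a union bound over $j\in\Omega$. If $m<N$, condition (b)
is Theorem~\ref{th:rip} with $k=2s$ and $p=\delta/2$. If $m=N$, it holds because
$A$ is unitary.
\end{proof}

The protocol thus uses $N^{\mathrm{CS}}_{\mathrm{tot}}=m\NST$ shots. Dividing
Eq.~\eqref{eq:baseline} by this number gives
\begin{equation}
\frac{N^{\mathrm{ST}}_{\mathrm{tot}}}{N^{\mathrm{CS}}_{\mathrm{tot}}}
=\Theta\left(\frac Nm\cdot\frac{\log(2NM/\delta)}{\log(2mM/\delta)}\right).
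\end{equation}
For the DFT or DCT, with $s\ge2$ and $\delta$ fixed or polynomially small in $N$,
Eq.~\eqref{eq:choices} reads $m=\mathcal O(s\log^2s\log N)$. The ratio is then
$\widetilde\Theta(N/s)$, where the tilde hides polylogarithmic factors. As in
Ref.~\cite{BL}, this is a comparison of two sufficient budgets.

\subsection{Approximate sparsity: the tail term}

Exact sparsity was used only to set $\sigma_s(\bv x_i)=0$ in Eq.~\eqref{eq:cs}.
For arbitrary signals, the same proof under (a) and (b) gives, with probability
at least $1-\delta$,
\begin{equation}
\mathrm{RMSE}(\bv s_i,\widehat{\bv s}_i)
\le c_1\frac{\sigma_s(F\bv s_i)}{\sqrt{sN}}+c_2\eST\quad\text{for all }i .
\end{equation}
This is the decomposition into tail and noise that Ref.~\cite{BL} applies to
compressible signals.

\section{Conclusion}
\label{sec:conc}

We have proved the CSST guarantee, with its sampling rate and shot count, without
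invoking any theorem of compressed sensing or shadow tomography. The recovery
bound needs one rearrangement inequality and the RIP on one set of columns. The
sampling bound needs one union bound over level sets, followed by an average.

We did not optimize the constant in Eq.~\eqref{eq:m} or its dependence on $\xi$,
which is a fixed number in this application. Longer arguments improve $\xi^{-4}$
to roughly $\xi^{-2}$~\cite{HR,BDJR}. It would be interesting to know whether the
sharper rate of Ref.~\cite{BIK} also has a proof as short as that of
Theorem~\ref{th:rip}.

\begin{thebibliography}{99}

\bibitem{BL} J. Barreto and D. Lidar, Compressed sensing shadow tomography,
arXiv:2602.12518 (2026).

\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties
of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050
(2020).

\bibitem{CRT} E. J. Cand\`es, J. Romberg, and T. Tao, Stable signal recovery from
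incomplete and inaccurate measurements, Commun. Pure Appl. Math. \textbf{59},
1207 (2006).

\bibitem{Candes} E. J. Cand\`es, The restricted isometry property and its
implications for compressed sensing, C. R. Math. \textbf{346}, 589 (2008).

\bibitem{AS} J. Andersson and J.-O. Str\"omberg, On the theorem of uniform
recovery of random sampling matrices, arXiv:1206.5986 (2012).

\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to
Compressive Sensing} (Birkh\"auser, 2013).

\bibitem{CZ} T. T. Cai and A. Zhang, Sparse representation of a polytope and
recovery of sparse signals and low-rank matrices, IEEE Trans. Inf. Theory
\textbf{60}, 122 (2014), arXiv:1306.1154.

\bibitem{DG} M. E. Davies and R. Gribonval, Restricted isometry constants where
$\ell^p$ sparse recovery can fail for $0<p\le1$, IEEE Trans. Inf. Theory
\textbf{55}, 2203 (2009).

\bibitem{XX} G. Xu and Z. Xu, On the $\ell_1$-norm invariant convex $k$-sparse
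decomposition of signals, arXiv:1305.6021 (2013).

\bibitem{CT} E. J. Cand\`es and T. Tao, Near-optimal signal recovery from random
projections: Universal encoding strategies?, IEEE Trans. Inf. Theory \textbf{52},
5406 (2006).

\bibitem{RV} M. Rudelson and R. Vershynin, On sparse reconstruction from Fourier
and Gaussian measurements, Commun. Pure Appl. Math. \textbf{61}, 1025 (2008).

\bibitem{Bourgain} J. Bourgain, An improved estimate in the restricted isometry
problem, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in
Mathematics Vol. 2116 (Springer, 2014), p. 65.

\bibitem{HR} I. Haviv and O. Regev, The restricted isometry property of
subsampled Fourier matrices, arXiv:1507.01768 (2015).

\bibitem{BDJR} S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut, Sparse
recovery in bounded Riesz systems with applications to numerical methods for
PDEs, arXiv:2005.06994 (2020).

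\bibitem{Pisier} G. Pisier, Remarques sur un r\'esultat non publi\'e de
B. Maurey, S\'eminaire d'Analyse Fonctionnelle, \'Ecole Polytechnique
(1980--1981), expos\'e 5.

\bibitem{Mendelson} S. Mendelson, Approximating $L_p$ unit balls via random
sampling, arXiv:2008.08380 (2020).

\bibitem{BIK} W. Burstein, A. Iosevich, and B. Krause, Fourier ratio and
restricted isometry via entropic descent, arXiv:2609.22568 (2026).

\bibitem{HLP} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities},
2nd ed. (Cambridge University Press, 1952), Theorem 52.

\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded
random variables, J. Am. Stat. Assoc. \textbf{58}, 13 (1963).

\end{thebibliography}

\appendix

\section{Derivation of the Chernoff bound}
\label{app:chernoff}

We prove Lemma~\ref{lem:chernoff}. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\begin{equation}
\E e^{\pm\theta r\overline W}\le\bigl(\E e^{\pm\theta W}\bigr)^r
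\le\exp\bigl(\pm\theta r\,\E W+\theta^2r\,\E W^2\bigr).
\end{equation}
For independent copies, the first step is an equality. Without replacement, it is
Maclaurin's inequality~\cite{HLP}: for a list of positive numbers, the average of
the products over all $r$-element sublists is at most the $r$th power of the
arithmetic mean (see also \cite[Theorem 4]{Hoeffding}). By Markov's inequality,
each of the two events
$\pm(\overline W-\E W)>\theta\,\E W^2+\lambda/(\theta r)$ has probability at most
$e^{-\lambda}$. \qed

\section{The shadow estimator and its error}
\label{app:shadow}

We prove Theorem~\ref{th:st}. A snapshot measures each qubit of $\rho(t_j)$ in an
independent, uniformly random Pauli basis, with outcome $\pm1$. Let $O_i$ have
weight $w_i\le w$. The chosen bases agree with $O_i$ on its support with
probability $3^{-w_i}$. In that case let $W$ be the product of the outcomes on
the support, and otherwise let $W=0$. Then
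\begin{equation}
|W|\le1,\qquad\E W=3^{-w_i}S_{ij},\qquad\E W^2=3^{-w_i}.
\end{equation}
The usual shadow estimate is $\widehat S_{ij}=3^{w_i}\overline W$, where the mean
is over the $\NST$ snapshots. Lemma~\ref{lem:chernoff} with $\theta=\eST/2$ and
$\lambda=\log(2M/p)$ shows that, except with probability $p/M$,
\begin{equation}
|\widehat S_{ij}-S_{ij}|
\le\frac{\eST}2+\frac{2\cdot3^w\log(2M/p)}{\eST\NST}\le\eST .
\end{equation}
A union bound over the $M$ observables completes the proof. \qed

\end{document}
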